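# Anonymous audits: The cost of quantifying reidentification risk without a trusted party

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical exposure of a population is the expected fraction of users who are not $k$-anonymous in a database of $n$ independent rows. Measuring it means questioning users, which may itself identify them. We study audits in which the curator sees every answer and its sender, and in which at most $B$ users, in expectation, end up in a crowd of size less than $a$. Let $L=\ln(n/k)$. For $k\ge2$, large $n/k$, $a\le n/2$, and a sufficiently small fixed additive error, we determine the optimal number of audited users up to constant factors, for every $B$ outside a constant-factor window around $k$. Below the window it is

$$\frac nL\Big(1+\frac{a}{k+L^2}\Big).$$

Above the window it is the smaller of this quantity and $n/\min\{L,\ln(B/k)\}$. Thus an audit can keep everyone in a crowd of size $k$ while using the same order of users as a trusted curator. One round suffices for the upper bounds. The lower bound holds for any number of rounds, and covers protocols that add no noise and are not differentially private.

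## 1. Measuring reidentification risk (Background)

A user is $k$-anonymous in a database if at least $k$ of its rows equal theirs (Sweeney, 2002). Checking this directly requires someone to hold all the rows.

Bravo-Hermsdorff et al. (2022a) asked how far this trust can be reduced. They relaxed $k$-anonymity by letting a fraction of the users, called the *exposure*, violate it. They then bounded that fraction using single-feature marginals collected through a shuffler. For random databases they introduced the *statistical exposure*. Their error bound for estimating it grows with the support size, and its input is an empirical distribution of the rows.

### 1.1. A short (partial) tour of risk estimation

With access to raw rows, much is known. The number of sample uniques that are also population uniques can be estimated down to a sampling fraction of order $1/\log n$ (Camerlenghi et al., 2021). The same logarithm governs the prediction of unseen species (Orlitsky et al., 2016). In practice, reidentifiability is measured by sampling values through a hash function (Chia et al., 2019).

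### 1.2. A short (partial) tour of local privacy

Under local differential privacy (LDP), each user randomizes their own answers. There are LDP estimators for power sums (Butucea & Issartel, 2021), entropies (Bravo-Hermsdorff et al., 2022b), and the collision probability (Busa-Fekete & Syed, 2025).

Two lower bounds are closest to ours. Chen et al. (2021) show that counting distinct elements remains hard for non-interactive protocols at $\varepsilon=\ln n-O(\ln\ln n)$. Issartel (2026) gives general lower bounds for additive functionals, including an entropy bound that allows sequential interaction. Both assume that every user's answers are differentially private.

## 2. Why the audit needs its own guarantee (Motivation)

Suppose a browser vendor wants to know how many of its users are singled out by a set of device features. Collecting those features would build the very fingerprint table that the vendor is worried about.

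It is natural to hold the audit to the same kind of standard as the release: all but a few participants should remain in a large crowd. This standard is much weaker than LDP. It allows exact answers, and it allows the curator to choose adaptively a few users who reveal everything. Lower bounds that assume LDP therefore do not settle its cost.

The question of this paper is:

> *If all but $B$ of the audited users must stay in crowds of size $a$, how many users does it take to estimate the statistical exposure?*

## 3. The trade-off at a glance (What is proved)

### 3.1. Main contribution

Under the assumptions of Section 4, Theorem 6 answers this question up to constant factors, except when $B$ is within a constant factor of $k$. The main regimes are as follows, with $c$ a small constant and $C$ a large one.

| Promise made to the audited users | Order of users needed |
|---|---|
| None (trusted curator) | $n/L$ |
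| All in crowds of size $a\le k+L^2$ | $n/L$ |
| All but $ck$ in crowds of size $a\ge k+L^2$ | $na/\big(L(k+L^2)\big)$ |
| All but $B\ge Ck$ in crowds of size $n/2$ | $n/\min\{L,\ln(B/k)\}$ |

Three conclusions follow.

1. *Moderate anonymity is free.* Crowds of size up to $k+L^2$ cost only a constant factor.
2. *Exposing fewer than $ck$ users buys nothing.* The cost has the same order as when nobody is exposed.
3. *Exposing $Ck$ users buys a great deal.* With $n$ users and no noise, everyone else can stay in a crowd of size $n/2$. At that crowd size, saving a further factor $t\le cL$ in users takes $ke^{\Theta(t)}$ exposed users.

The main technical contribution is the lower bound (Theorem 5). It charges what the curator learns to the expected number of exposed users.

## 4. Model and notation

Rows take values in a finite set $V$ and are drawn independently from an unknown distribution $\mathbf p$. The statistical exposure is

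$$\mathcal Q_{\mathbf p}(n,k)=\sum_{v\in V}\mathbf p(v)\,q\big(n\mathbf p(v)\big),\qquad q(u)=\Pr\big[\mathrm{Bin}(n-1,u/n)\le k-2\big].$$

An *audit* is a finite conversation, over finite alphabets, between a curator and $m$ users with independent rows $X_1,\dots,X_m\sim\mathbf p$. At each step the curator either announces random coins or calls on a user chosen from the transcript so far. That user's answer may depend on the transcript, their own row, and their own private coins. Users may be called many times. There is no shuffler, and users have no private channels or shared secrets.

The probability of a transcript $\tau$ factors in the usual way (e.g., Bar-Yossef et al., 2004):

$$\Pr[\tau\mid X_1,\dots,X_m]=W_0(\tau)\prod_{j=1}^m W_j(\tau,X_j). \tag{1}$$

Here $W_j(\tau,v)$ is the probability that user $j$, holding $v$, gives the answers attributed to them in $\tau$. We usually omit $\tau$, and write $W_j(\mathbf p)=\sum_v\mathbf p(v)W_j(v)$.

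**Definition 1 (Crowd size).** The *crowd size* of user $j$ is $A_j=n\,W_j(\mathbf p)/W_j(X_j)$.

If answers are deterministic, $A_j$ is the expected number of people in a fresh database of size $n$ who would have answered exactly as user $j$ did. In general, $n/A_j$ is the posterior probability of the user's true row divided by its prior probability.

**Definition 2 (Anonymous audit).** An audit is *$(a,B)$-anonymous* if $\mathbb E\,|\{j:A_j<a\}|\le B$ for every $\mathbf p$. It is *accurate* if, for every $\mathbf p$, the curator's output is within $\alpha$ of $\mathcal Q_{\mathbf p}(n,k)$ with probability at least $2/3$.

We call a user with $A_j<a$ *exposed*. An audit that satisfies pure LDP with $\varepsilon=\ln(n/a)$ is $(a,0)$-anonymous.

Let $m^\star(a,B)$ be the least $m$ such that every finite $V$ admits an accurate $(a,B)$-anonymous audit with $m$ users.

**Standing assumptions.** The error $\alpha\in(0,\alpha_0]$ is fixed, where $\alpha_0$ is an absolute constant from Appendix C. We assume that $k\ge2$, that $0\le a\le n/2$, and that $K=n/k$ exceeds a constant depending on $\alpha$. We put $L=\ln K$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha$ and may change between occurrences.

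## 5. Audit protocols

Both protocols take one round. The curator first publishes a pairwise independent hash function from $V$ to $D=\lceil Cn\rceil$ cells.

### 5.1. The decoy audit

Put $b=a/(n+a)\le1/3$. Each user sends one independent bit per cell. The bit for their own cell is $1$ with probability $1/2$, and every other bit is $1$ with probability $b$. This is the unary encoding of Wang et al. (2017).

### 5.2. The spot check

The curator publishes a set $S$ that contains each cell independently with probability $f$. A user whose cell lies in $S$ names that cell, and every other user says "pass". Users toss no coins, and every answer is true. This is hash-based sampling of values, as in Chia et al. (2019).

In both audits the curator outputs an unbiased estimate of a smoothed exposure, constructed in Appendix B.

## 6. Statistical database setting

### 6.1. What the two audits achieve (upper bounds)

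Write

$$m_0(a)=\frac nL\Big(1+\frac a{k+L^2}\Big).$$

**Theorem 3 (Exposing nobody).** *If $m\ge C\,m_0(a)$, the decoy audit is accurate and $(a,0)$-anonymous.*

**Theorem 4 (Adding no noise).** *If $Cn/L\le m\le n$, then for a suitable $f$ the spot check is accurate and $\big(n/2,\;Cke^{Cn/m}\big)$-anonymous.*

Neither bound depends on $|V|$.

### 6.2. What no audit can avoid (lower bound)

One might hope to do better by combining the two ideas. For instance, a curator could use noisy answers to find informative values and then expose only their holders. The next theorem limits every such strategy.

**Theorem 5 (Someone must be exposed).** *Let $|V|\ge n/k$. Every accurate audit has $m\ge cn/L$. If it is also $(a,B)$-anonymous with*

$$a\ \ge\ C\,\frac mn\,L\,(k+L^2),$$

*then*

$$B\ \ge\ c\,k\,e^{cn/m}.$$

The proof compares two priors on $\mathbf p$, following Lepski et al. (1999) and Wu & Yang (2016). Complex analysis has been used for related estimation problems by Polyanskiy et al. (2017). Here we apply it to each transcript separately.

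By (1), the probability of a transcript is a product of linear functions of any one value's frequency. We integrate it against the difference of the priors, and move the path of integration into the complex plane by an amount that depends on the transcript. The integral decays exponentially in that amount. A martingale argument shows that the path can be moved far unless the audit spends part of its budget $B$ on that value.

### 6.3. The optimal number of users

**Theorem 6 (The cost of an anonymous audit).** *Under the standing assumptions,*

$$m^\star(a,B)\asymp\begin{cases}m_0(a)&\text{if }B\le ck,\\[4pt] \min\Big\{m_0(a),\ \dfrac{n}{\min\{L,\ \ln(B/k)\}}\Big\}&\text{if }B\ge Ck.\end{cases}$$

In both ranges, one of the two protocols of Section 5 is optimal up to a constant factor.

**Corollary 7 (An audit as large as the database).** *With $m=n$ users, an accurate audit can keep everyone in a crowd of size $c(kL+L^3)$. Another can keep all but $Ck$ users, in expectation, in a crowd of size $n/2$. If $|V|\ge n/k$, none can keep all but $ck$ users, in expectation, in a crowd of size $C(kL+L^3)$.*

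For $k=2$, this says that the fraction of unique users can be measured while each participant hides among order $\ln^3 n$ people, and that this order is the best possible.

## 7. Auditing the database that is released

The curator may care about the exposure $Q$ of one particular database, namely the fraction of its rows that occur fewer than $k$ times.

**Proposition 8 (The exposure concentrates).** *For $n$ independent rows from $\mathbf p$, we have $\mathbb E\,Q=\mathcal Q_{\mathbf p}(n,k)$ and $\operatorname{Var}Q\le4k/n$.*

Our upper bounds are proved with success probability $0.9$ for any fixed error. Our lower bound needs only success probability $0.6$ and error $2\alpha_0$. By Chebyshev's inequality, the results of Section 6 therefore also hold with $Q$ as the target, whether or not the audited users belong to the database. The rows are still random here, and crowd sizes still refer to $\mathbf p$.

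## 8. Extensions

### 8.1. Finer parameters

We do not determine $m^\star$ for $ck<B<Ck$, or its dependence on $\alpha$ as $\alpha\to0$. We also do not treat worst-case databases.

### 8.2. Trusting a shuffler

A shuffler that unlinks a user's messages from one another supports general secure computation (Beimel et al., 2020; Bitansky et al., 2025). The curator can then learn the estimate and nothing else. Theorem 5 gives no credit for such unlinking. It describes what can be promised when the shuffler is absent or colludes with the curator.

## 9. Coda

For independent rows, the risk of violating $k$-anonymity can be measured while every participant stays in a crowd of size $k$, at the sample cost of a trusted curator up to a constant factor. Promising crowds much larger than $k+L^2$ forces a choice. The curator must either question more users or break the promise for at least a constant multiple of $k$ of them.

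---

## A. Two preliminaries

Put $w_0=\sqrt{k-1}\ge1$, and set $q(u)=0$ for $u>n$.

**Lemma 9 (The shape of $q$).** *The following hold with absolute constants.*

1. *The function $q$ is $C$-Lipschitz, and $uq(u)\le k$.*
2. *The function $F(w)=q\big((w^2-k)_+\big)$ is $C$-Lipschitz on $\mathbb R$, and $w^2F(w)\le2k$.*
3. *The function $t(w)=(w/w_0)^4q(w^2)$ is bounded by $C$ and $C$-Lipschitz on $\mathbb R$. Moreover $t(w_0)\ge1/e$, and $t(w_0+x_0)\le1/10$ for an absolute constant $x_0>0$.*

*Proof.* We have $q(u)=\Pr[Z>u]$, where $Z/n\sim\mathrm{Beta}(k-1,n-k+1)$. The variable $Z$ is log-concave, with mean $w_0^2$ and variance in $[w_0^2/2,w_0^2]$.

We use two standard facts about a log-concave variable with mean $0$ and variance $1$. It is positive with probability at least $1/e$ (Lovász & Vempala, 2007), and its density is at most $Ce^{-c|x|}$ (Kim & Samworth, 2016). They give $q(w_0^2)\ge1/e$ and

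$$|q'(u)|\le (C/w_0)\,e^{-c|u-w_0^2|/w_0}.$$

Together with Markov's inequality, this proves part 1 and the bound $w^2F(w)\le2k$.

For $w^2>k$, put $d=|w^2-k-w_0^2|/w_0$. Then $w^2\le(3+d)w_0^2$, so $|F'(w)|\le C\sqrt{3+d}\,e^{-cd}\le C$. This proves part 2.

For part 3, put $d=\big||w|-w_0\big|$. Then $|w|/w_0\le1+d$ and $|w^2-w_0^2|/w_0\ge d$. Hence the derivative of $q(w^2)$ is at most $C(1+d)e^{-cd}$ in absolute value, and $q(w^2)\le Ce^{-cd}$ when $|w|\ge w_0$. For $|w|\le w_0$, the factor $(w/w_0)^4$ and its derivative are bounded. The claims follow. ∎

We also need a smoothing kernel. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and let

$$\kappa_\omega(\zeta)=\frac1{2\pi}\int\chi(\xi/\omega)\,e^{\mathrm i\xi\zeta}\,d\xi .$$

This function is even, entire, and real on $\mathbb R$. On the real line,

$$\int\kappa_\omega=1,\qquad\int|x\,\kappa_\omega(x)|\,dx\le C/\omega,\qquad\int|\kappa_\omega'|\le C\omega. \tag{2}$$

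Integration by parts gives $|\kappa_\omega(x+\mathrm iy)|\le C_\omega e^{2\omega|y|}(1+|x|)^{-4}$.

## B. Analysis of the two audits (Theorems 3 and 4)

Estimating a smooth approximation without bias is a classical device (Lepski et al., 1999). We smooth in the variable $\sqrt{u+k}$, which handles all $k$ at once.

### B.1. Hashing and smoothing

Let $u_i/n$ be the probability of cell $i$. Then

$$\frac1n\sum_iu_iq(u_i)=\sum_v\mathbf p(v)\,q\big(n\mathbf p(v)+\delta_v\big),$$

where $\delta_v/n$ is the mass of the other values in the cell of $v$. We have $\mathbb E\,\delta_v\le n/D$. By Lemma 9 and Markov's inequality, a large enough $D/n$ puts this sum within $\alpha/4$ of $\mathcal Q_{\mathbf p}(n,k)$ with probability $0.97$. Fix the hash function from now on.

Let $g=F*\kappa_\omega$. By (2), we can choose $\omega=\omega(\alpha)$ so that $|g-F|\le\alpha/4$ on $\mathbb R$. Since $g$ is even and entire, the function

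$$\varphi(z)=z\,g\big(\sqrt{z+k}\big)$$

is entire, with real Taylor coefficients. For $u\ge0$ it satisfies $|\varphi(u)-uq(u)|\le\alpha u/4$. Thus $\frac1n\sum_i\varphi(u_i)$ is within $\alpha/2$ of the target.

Let $\zeta=x+\mathrm iy$. The kernel bound gives $|g(\zeta)|\le Ce^{C|y|}$. Using $|\zeta|^2\le2w^2+2(x-w)^2+y^2$ and $w^2F(w)\le2k$ inside the convolution also gives $|\zeta|^2|g(\zeta)|\le Cke^{C|y|}$. Therefore

$$|\varphi(z)|\le C\min\{|z|,k\}\,\exp\big(C\,|\mathrm{Im}\sqrt{z+k}|\big). \tag{3}$$

### B.2. The estimator

In the decoy audit, let $Y_{ji}=(\text{bit}_{ji}-b)/(1/2-b)$, and take $f=1$. In the spot check, let $Y_{ji}$ indicate that user $j$ is in cell $i$, and read $a=0$ throughout this subsection.

In both cases, given $X_j$, the variables $Y_{ji}$ are independent across $i$, and their means are the cell indicators. Hence

$$\mathbb E\,Y_{ji}=u_i/n,\qquad \mathbb E\,Y_{ji}Y_{ji'}=0\ \ (i\ne i'),\qquad \mathbb E\,Y_{ji}^2\le36(a+u_i)/n .$$

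Put $r'=m/(2n)$. The curator draws $M\sim\mathrm{Poisson}(m/2)$ and uses the first $M$ users. The event $M>m$ has probability at most $2/m$. We count it as a failure, and analyze the estimator with an unlimited supply of users.

With $e_d$ the elementary symmetric polynomial of degree $d$, the output $\widehat{\mathcal Q}$ is defined by

$$\widehat\varphi_i=\sum_{d\ge0}\varphi^{(d)}(0)\;e_d\Big(\frac{Y_{1i}}{r'},\dots,\frac{Y_{Mi}}{r'}\Big),\qquad \widehat{\mathcal Q}=\frac1{fn}\sum_{i\in S}\widehat\varphi_i .$$

**Lemma 10 (Exact moments).** *Let $\sigma_i^2=n\,\mathbb E Y_{1i}^2/r'$, and let $N$ be a standard complex Gaussian, with $\mathbb E|N|^2=1$. The variables $\widehat\varphi_i$ are uncorrelated, and*

$$\mathbb E\,\widehat\varphi_i=\varphi(u_i),\qquad \mathbb E\,\widehat\varphi_i^{\,2}=\mathbb E\,|\varphi(u_i+\sigma_iN)|^2 .$$

*Proof.* The Poisson generating function gives

$$\mathbb E\prod_{j\le M}\Big(1+\frac{\xi Y_{ji}}{r'}\Big)\Big(1+\frac{\xi'Y_{ji'}}{r'}\Big)=\exp\big(\xi u_i+\xi'u_{i'}+\xi\xi'\sigma_i^2\,\mathbf 1\{i=i'\}\big).$$

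For $i=i'$, the right side equals $\mathbb E\exp\big(\xi(u_i+\sigma_iN)+\xi'(u_i+\sigma_i\overline N)\big)$. Comparing coefficients proves the lemma for every real polynomial in place of $\varphi$.

By (3) and Cauchy's estimates, the Taylor polynomials of $\varphi$ are all bounded by $Cke^{C\sqrt{|z|+k}}$. They therefore converge in $L^2$ of the Gaussian measure. Their estimators form a Cauchy sequence in $L^2$, and equal $\widehat\varphi_i$ once the degree reaches $M$. So the identities pass to the limit. ∎

For $v>0$ and complex $\delta$, we have

$$|\mathrm{Im}\sqrt{v+\delta}|\le\min\big\{\sqrt{|\delta|},\ |\delta|/\sqrt v\big\}.$$

Indeed, the root $\zeta$ with $\mathrm{Re}\,\zeta\ge0$ satisfies $|\zeta-\sqrt v|\,|\zeta+\sqrt v|=|\delta|$ and $|\zeta+\sqrt v|\ge\max\{\sqrt v,|\zeta-\sqrt v|\}$.

Take $v=u_i+k$ and $\delta=\sigma_iN$. By Young's inequality, twice the exponent in (3) is at most

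$$\tfrac12|N|^2+C\min\Big\{\sigma_i^{2/3},\ \frac{\sigma_i^2}{u_i+k}\Big\}.$$

Recall that $\sigma_i^2\le36(a+u_i)/r'$. Considering $u_i\ge a$ and $u_i<a$ separately, the minimum is at most $C\beta$, where

$$\beta=\frac1{r'}+\min\Big\{\Big(\frac a{r'}\Big)^{1/3},\ \frac a{r'k}\Big\}.$$

Also $\min\{|u_i+\sigma_iN|,k\}^2\le2ku_i+2\sigma_i^2|N|^2$, and $\mathbb E(1+|N|^2)e^{|N|^2/2}<\infty$. It follows that $\mathbb E\,\widehat\varphi_i^{\,2}\le Ce^{C\beta}(ku_i+\sigma_i^2)$.

Now sum over the $D\le Cn$ cells, using $\sum_iu_i=n$, $1/r'\le\beta$, and $a/r'\le\max\{\beta^3,k\beta\}$. Since cells enter $S$ independently,

$$\operatorname{Var}\widehat{\mathcal Q}\ \le\ \frac1{fn^2}\sum_i\mathbb E\,\widehat\varphi_i^{\,2}\ \le\ \frac{Ce^{C\beta}}{fK}. \tag{4}$$

If the right side is at most $\alpha^2/200$, Chebyshev's inequality shows that the total error is at most $\alpha$ with probability at least $0.9$.

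### B.3. Proof of Theorem 3

As a function of $v$, the factor $W_j(v)$ is proportional to $1/b$ or to $1/(1-b)$, according to the bit reported for the cell of $v$. Hence $A_j\ge nb/(1-b)=a$ always. (For $a=0$ there is nothing to check.)

If $m\ge C_1m_0(a)$ with $C_1\ge4$, then $1/r'\le2L/C_1$ and $a/r'\le(4/C_1)\max\{kL,L^3\}$. So $\beta\le\big(2/C_1+(4/C_1)^{1/3}\big)L$. For large $C_1$, the bound (4) is at most $CK^{-1/2}$, which suffices. ∎

### B.4. Proof of Theorem 4

Here $\beta=2n/m$, so by (4) the choice $f=Ce^{Cn/m}/K$ gives accuracy. This $f$ is at most $1$ when $m$ is a large enough multiple of $n/L$.

In expectation, $fm$ users name their cell. A user who passes has crowd size below $n/2$ only if $S$ has mass above $1/2$, which happens with probability at most $2f$. The expected number of exposed users is therefore at most $3fm\le Cke^{Cn/m}$. ∎

## C. The lower bound (Theorem 5)

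All constants in this appendix are absolute, and $o(1)$ refers to $K\to\infty$. Put $r=m/n$.

### C.1. A perturbation with no low frequencies

For $0<\Omega<\Omega'$, let

$$\psi(x)=(\kappa_{\Omega'}-\kappa_\Omega)(x)-(\kappa_{\Omega'}-\kappa_\Omega)(x-x_0).$$

By Lemma 9 and (2),

$$\int t(w_0+x)\,\psi(x)\,dx\ \ge\ \frac1e-\frac1{10}-\frac C{\Omega'}-C\Omega x_0 .$$

Fix $\Omega$ and $\Omega'$ so that this is at least $1/5$.

The Fourier transform $\widehat\psi$ is smooth, compactly supported, and zero on $[-\Omega,\Omega]$. Put $\Psi(\zeta)=\frac1\pi\int_\Omega^\infty\widehat\psi(\xi)e^{\mathrm i\xi\zeta}d\xi$. Then $\mathrm{Re}\,\Psi=\psi$ on $\mathbb R$. Integration by parts gives $|\Psi(x+\mathrm iy)|\le Ce^{-\Omega y}(1+|x|)^{-6}$ for $y\ge0$.

Set

$$\Lambda=\lceil 50L/\Omega\rceil,\qquad U=(w_0+\Lambda)^2+\Lambda^2,\qquad \eta=\frac{\Omega}{64\Lambda},$$

so that $\Lambda^2\le U\le C(k+L^2)\le n/4$. Define the entire function

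$$H(\zeta)=\frac{\zeta^2}{w_0^2}\,\Psi(\zeta-w_0)\,\exp\Big(-\frac{\Omega(\zeta-w_0)^2}{2\Lambda}\Big).$$

If $\zeta=w_0+x+\mathrm iy$ with $|x|\le\Lambda$ and $0\le y\le\Lambda$, then $|\zeta|^2\le U$ and

$$|H(\zeta)|\le C\,\frac{|\zeta|^2}{k}\,(1+|x|)^{-6}\exp\Big(-\frac{\Omega y}2-\frac{\Omega x^2}{2\Lambda}\Big). \tag{5}$$

We use two measures on $[0,U]$.

- The signed measure $\Delta$ is the image of $\mathrm{Re}\,H(w)\,dw$ on $[w_0-\Lambda,w_0+\Lambda]$ under the map $u=w^2$.
- The probability measure $\mu$ is the law of $(w_0+x)^2+y^2$. Here $x$ has density proportional to $(1+|x|)^{-4}$ on $[-\Lambda,\Lambda]$. Independently, $y\in\{0,\dots,\Lambda\}$ has probability proportional to $e^{-\Omega y/8}$.

They satisfy

$$|\Delta|\le C\mu,\qquad \int u\,d\mu\le Ck,\qquad \int uq(u)\,d\Delta\ge k/12. \tag{6}$$

The first bound follows from (5) at $y=0$ and $(w_0+x)^2/k\le(1+|x|)^2$. The second holds because $x$ and $y$ have bounded second moments. The last integral equals

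$$w_0^2\int_{-\Lambda}^{\Lambda}t(w_0+x)\,\psi(x)\,e^{-\Omega x^2/(2\Lambda)}dx\ \ge\ w_0^2\big(1/5-o(1)\big),$$

and $w_0^2\ge k/2$.

### C.2. Varying the frequency of one value

Consider distributions on values $0,1,\dots,D$, with $\mathbf p(i)=u_i/n$ for $i\ge1$ and the remaining mass on $0$. Fix $i\ge1$, and fix the other coordinates so that their sum is at most $n/4$. Let $u=u_i$ vary in $[0,U]$. Then $\mathbf p(0)\ge1/2$ throughout.

Write $P_u$ for the law of the transcript. Write $B_i(u)$ for the expected number of exposed users who hold $i$. By (1),

$$P_u(\tau)=W_0\prod_j\ell_j(u),\qquad \ell_j(u)=W_j(\mathbf p)=\ell_j(0)+\ell_j'u,\qquad \ell_j'=\frac{W_j(i)-W_j(0)}n .$$

This defines $P_z(\tau)$ for complex $z$. A factor that vanishes somewhere on $(0,U]$ vanishes identically, and we discard such transcripts. For $u\in(0,U]$, put

$$\rho_j=\frac{W_j(i)}{n\ell_j(u)}\in\Big[0,\frac1u\Big],\qquad \rho_j^0=\frac{W_j(0)}{n\ell_j(u)}\in\Big[0,\frac2n\Big],\qquad s_j=\frac{\ell_j'}{\ell_j(u)}=\rho_j-\rho_j^0 .$$

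The posterior probability that user $j$ holds $i$ is $u\rho_j$. If they do hold $i$, their crowd size is $1/\rho_j$.

Finally, define two quantities that depend on $\tau$ but not on $u$:

$$\gamma_j=-\frac{\ell_j(0)\,\ell_j'}{\ell_j(U)^2},\qquad G=\sum_j\gamma_j .$$

**Lemma 11 (Growth off the real line).** *We have $G\le3r$. Whenever $|\zeta|^2\le U$,*

$$|P_{\zeta^2}(\tau)|\le P_{|\zeta|^2}(\tau)\,\exp\big(2(\mathrm{Im}\,\zeta)^2\,G\big).$$

*For each $u\in(0,U]$ we have $\gamma_j\le-s_j+6Us_j^2$, and $\gamma_j\le0$ if $s_j\ge0$.*

*Proof.* Let $v=|\zeta|^2>0$ and $y=\mathrm{Im}\,\zeta$, so that $v-\mathrm{Re}\,\zeta^2=2y^2$. Then

$$|\ell_j(\zeta^2)|^2=\ell_j(v)^2-4y^2\ell_j(0)\ell_j' .$$

Since $\ell_j(0)\ge0$, the quantity $-\ell_j(0)\ell_j'/\ell_j(v)^2$ is nondecreasing in $v$, for either sign of $\ell_j'$. Hence $|\ell_j(\zeta^2)|^2\le\ell_j(v)^2e^{4y^2\gamma_j}$. Multiplying over $j$ gives the growth bound.

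Writing $s=s_j$, we have

$$\gamma_j=\frac{-s(1-us)}{(1+(U-u)s)^2}.$$

If $s\ge0$, then $0\le us\le1$ and $\gamma_j\le0$. Using $(1+x)^{-2}\ge1-2x$, we also get $\gamma_j\le-s(1-2Us)$.

If $s<0$, then $U|s|\le1/2$, and $\gamma_j\le|s|(1-U|s|)^{-2}\le|s|(1+6U|s|)$.

Taking $u=U$ in the displayed formula gives $\gamma_j\le3/n$, so $G\le3r$. ∎

The next lemma is the only place where crowd sizes enter.

**Lemma 12 (Fast growth costs exposure).** *Suppose $r>\eta$ and $30Ur/\eta\le a\le n/2$. For all $u\in(0,U]$ and $g\ge8\eta$,*

$$P_u[G>g]\ \le\ 2e^{-\Omega\Lambda/11}+\frac{6B_i(u)}{ug}.$$

*Proof.* Put $\lambda=6U$ and $\vartheta=\lambda/a$. The hypotheses give $\vartheta r\le\eta/5$ and $\vartheta\le1/5$. Let

$$\bar\rho_j=\min\{\rho_j,1/a\},\qquad T'=\sum_j\rho_j\,\mathbf 1\{\rho_j>1/a\}.$$

By the interpretation of $\rho_j$ above, $\mathbb E\,T'=B_i(u)/u$.

Note that $\rho_j^0\le2/n\le1/a$. If $\rho_j>1/a$, then $s_j>0$ and $\gamma_j\le0$. Otherwise $s_j^2\le(\rho_j+\rho_j^0)/a$. In either case Lemma 11 bounds $\gamma_j$ by the $j$-th summand on the right of

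$$G\le(1+\vartheta)\sum_j\rho_j^0-(1-\vartheta)\sum_j\bar\rho_j+T'. \tag{7}$$

Now evaluate $\rho_j$ and $\rho_j^0$ on the successive prefixes of the transcript. They are constant multiples of posterior probabilities, so under $P_u$ they are martingales started at $1/n$. By (1), they change only when user $j$ speaks. The speaker at each step is determined by the preceding prefix.

*The first sum.* Since only one factor changes at a time, $\prod_j(1+\lambda\rho_j^0)$ is a martingale. Its mean is $(1+\lambda/n)^m\le e^{\lambda r}$. We have $\ln(1+x)\ge(1-\vartheta)x$ on $[0,\vartheta]$. By Markov's inequality, except with probability $e^{-\lambda\eta}$,

$$(1-\vartheta)\sum_j\rho_j^0\le r+\eta. \tag{8}$$

*The second sum.* By concavity, each $\bar\rho_j$ is a supermartingale. Let $T$ be the predictable nondecreasing process, started at $0$, that makes $\sum_j\bar\rho_j+T$ a martingale. At the end of the audit,

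$$\mathbb E\,T=\sum_j\mathbb E(\rho_j-\bar\rho_j)\le\mathbb E\,T'.$$

Suppose user $j$ speaks next, and let $\delta$ be the increment of $T$ at that step. Since $\lambda\bar\rho_j\le1/2$, the conditional mean of the new value of $1-\lambda\bar\rho_j$ is

$$1-\lambda\bar\rho_j+\lambda\delta\ \le\ (1-\lambda\bar\rho_j)\,e^{2\lambda\delta}.$$

So $e^{-2\lambda T}\prod_j(1-\lambda\bar\rho_j)$ is a positive supermartingale, started at $(1-\lambda/n)^m\le e^{-\lambda r}$. We have $\ln(1-x)\ge-(1+\vartheta)x$ on $[0,\vartheta]$. Hence, except with probability $e^{-\lambda\eta}$,

$$(1+\vartheta)\sum_j\bar\rho_j\ge r-\eta-2T. \tag{9}$$

*Conclusion.* When (8) and (9) hold, (7) gives

$$G\le(1+3\vartheta)(r+\eta)-(1-2\vartheta)r+\eta+2T+T'\le4\eta+2T+T'.$$

In that case $G>g$ forces $2T+T'>g/2$. By Markov's inequality this has probability at most $6B_i(u)/(ug)$. Finally, $\lambda\eta\ge6\Omega\Lambda/64\ge\Omega\Lambda/11$. ∎

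**Lemma 13 (What the audit learns about one value).** *If $r\le\eta$, then*

$$\sum_\tau\Big|\int P_u(\tau)\,d\Delta(u)\Big|\le K^{-3}.$$

*Under the hypotheses of Lemma 12, the same sum is at most*

$$K^{-3}+\frac Ck\,e^{-c/r}\int B_i\,d\mu .$$

*Proof.* The integral for $\tau$ is the real part of $\int P_{\zeta^2}(\tau)H(\zeta)\,d\zeta$ along $[w_0-\Lambda,w_0+\Lambda]$. Let $y(\tau)$ be the largest $y\in\{0,\dots,\Lambda\}$ with $yG\le\Omega/8$. By Cauchy's theorem, we may replace the segment by the other three sides of the rectangle of height $y(\tau)$ above it.

At a point $\zeta=w_0+x+\mathrm iy$ of this rectangle, put $u=|\zeta|^2$. By (5) and Lemma 11, the integrand has modulus at most

$$C\,\frac uk\,(1+|x|)^{-6}\exp\Big(-\frac{\Omega y}4-\frac{\Omega x^2}{2\Lambda}\Big)P_u(\tau).$$

Sum over $\tau$, using $\sum_\tau P_u(\tau)=1$ and $u/k\le CL^2$. The vertical sides contribute at most $CL^2e^{-\Omega\Lambda/2}$. The top sides with $y(\tau)=\Lambda$ contribute at most $CL^2e^{-\Omega\Lambda/4}$. Both are $o(K^{-3})$.

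If $r\le\eta$, then $G\le3\eta$, so $y(\tau)=\Lambda$ for every $\tau$. This proves the first claim.

Otherwise, consider a height $y<\Lambda$. The event $y(\tau)=y$ implies $G>g_y$, where $g_y=\Omega/(8(y+1))\ge8\eta$. As $G\le3r$, this can happen only if $y+1>\Omega/(24r)$. By Lemma 12, the remaining top sides contribute at most

$$CL^2e^{-\Omega\Lambda/11}+\frac Ck\sum_{\substack{0\le y<\Lambda\\ y+1>\Omega/(24r)}}(y+1)\,e^{-\Omega y/4}\int_{-\Lambda}^{\Lambda}\frac{B_i\big((w_0+x)^2+y^2\big)}{(1+|x|)^{6}}\,dx .$$

The first term is $o(K^{-3})$, because $\Omega\Lambda\ge50L$. In the sum, $(y+1)e^{-\Omega y/8}\le Ce^{-c/r}$. The remaining weights $e^{-\Omega y/8}(1+|x|)^{-6}$ are at most a constant times those defining $\mu$. ∎

### C.3. Proof of Theorem 5

*The priors.* Applying Lemma 13 to the empty audit shows that the total mass $\delta_0$ of $\Delta$ satisfies $|\delta_0|\le K^{-3}$. Put $\Delta'=\Delta-\delta_0\mu$, which has total mass zero. By (6), there is a constant $c_0>0$ such that

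$$\nu_\theta=\mu+\theta c_0\Delta',\qquad\theta\in[0,1],$$

are probability measures between $\mu/2$ and $2\mu$.

Let $D=\lfloor c_1K\rfloor$, with $c_1\le1/2$ small enough that $D\int u\,d\nu_\theta\le n/8$. Draw $u_1,\dots,u_D$ independently from $\nu_\theta$. If their sum is at most $n/2$, define $\mathbf p$ as in Section C.2. Otherwise let $\mathbf p$ be the point mass at $0$. By Hoeffding's inequality,

$$\Pr\Big[\sum_iu_i>n/4\Big]\le\exp\Big(-\frac{n^2}{32DU^2}\Big)\le e^{-cK/L^4}. \tag{10}$$

*Their exposures differ.* Outside the event in (10), the value $0$ contributes at most $k/n$ to the exposure, by Lemma 9. So $\mathcal Q_{\mathbf p}(n,k)$ is within $1/K$ of $\frac1n\sum_iu_iq(u_i)$. This sum has variance at most $D/K^2=o(1)$.

By (6), its mean under $\nu_1$ exceeds its mean under $\nu_0$ by at least $c_0Dk/(20n)\ge c_0c_1/40$. Define $\alpha_0$ by $6\alpha_0=c_0c_1/40$.

Let $\Phi(\theta)$ be the probability, under the prior $\nu_\theta$, that the curator's output exceeds the midpoint of these two means. If the audit has error at most $2\alpha_0$ with probability at least $0.6$, then

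$$\Phi(1)-\Phi(0)\ge0.2-o(1). \tag{11}$$

*Telling them apart uses the budget.* The function $\Phi$ is a polynomial in $\theta$. Differentiating the product measure gives

$$|\Phi'(\theta)|\le c_0\sum_{i=1}^D\mathbb E\sum_\tau\Big|\int P_u(\tau)\,d\Delta'(u)\Big|,$$

where in the $i$-th term $u=u_i$ varies and the expectation is over the other coordinates.

When the other coordinates sum to more than $n/4$, bound the inner sum by $C$ and use (10). When they do not, apply Lemma 13; replacing $\Delta$ by $\Delta'$ adds at most $K^{-3}$.

If $r\le\eta$, this gives $|\Phi'|=o(1)$ uniformly in $\theta$, contradicting (11). So $m>\eta n\ge cn/L$, which is the first claim.

Now suppose $a\ge CrL(k+L^2)$, with $C$ large enough that $a\ge30Ur/\eta$. Then the second part of Lemma 13 applies. Since $\mu\le2\nu_\theta$, the integral of $B_i$ against $\mu$ is at most twice its expectation under the prior. For each $\mathbf p$, the expected numbers of exposed holders of the different values sum to at most $B$. Therefore

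$$|\Phi'(\theta)|\le o(1)+\frac Ck\,e^{-c/r}\,B .$$

With (11), this gives $B\ge cke^{c/r}$. ∎

## D. Combining the bounds (Theorem 6 and Corollary 7)

*Upper bounds.* Theorem 3 gives $m^\star\le Cm_0(a)$ for every $B$. When $B/k$ is large, take $m=\big\lceil C_2n/\min\{L,\ln(B/k)\}\big\rceil$ with $C_2$ a large constant. Then $Cn/L\le m\le n$, and Theorem 4 exposes at most $Ck(B/k)^{1/2}\le B$ users in expectation.

*Lower bounds.* Consider an accurate $(a,B)$-anonymous audit with $|V|\ge n/k$ and $m<c_2m_0(a)$, where $c_2$ is a small constant. Theorem 5 gives $m\ge cn/L$, which forces $a\ge k+L^2$. Hence

$$m<\frac{2c_2\,na}{L(k+L^2)}.$$

For small $c_2$, this is the hypothesis of the second part of Theorem 5. So $B\ge cke^{cn/m}$.

This is impossible when $B/k$ is below a small constant. When $B\ge Ck$, it gives $m\ge cn/\ln(B/k)$, and together with $m\ge cn/L$ this proves Theorem 6.

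Corollary 7 is the case $m=n$ of Theorems 3, 4 and 5, since $C(kL+L^3)\le n/2$ for large $K$. ∎

## E. Concentration of the exposure (Proposition 8)

The formula for the mean is the definition of the statistical exposure. Let $N_v$ count the rows equal to $v$. Then

$$nQ=\sum_v\min\{N_v,k-1\}-\sum_v(k-1)\,\mathbf 1\{N_v\ge k\}.$$

In each sum, the $v$-th term is a nondecreasing function of $N_v$ whose square is at most $kN_v$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so distinct terms of the same sum have nonpositive covariance. Each sum therefore has variance at most $kn$, and $\operatorname{Var}(nQ)\le4kn$. ∎
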